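# ON THE ASYMPTOTIC COMPLETENESS OF BAYES COMPOUND AND BAYES EMPIRICAL BAYES RULES

Claude

*Autonomous unpublished manuscript*

Consider observations from mixtures $P_\omega=\int P_\theta\,d\omega$ of a dominated family. We ask whether one hyperprior on $\omega$, fixed for all sample sizes, can do what any other procedure can. We show that a rate at which $\omega$ can be estimated uniformly, in any pseudometric, is attained by the posterior of such a hyperprior once $n$ is replaced by a multiple of $n/\log n$. We then consider decision problems with compact action space and bounded equicontinuous loss. If the family is uniformly integrable and some compound rule is asymptotically optimal, then so is an admissible Bayes compound rule. This proves the general form of a conjecture of Robbins for these problems. Without uniform integrability, if some empirical Bayes rule is asymptotically optimal, then so is an admissible Bayes empirical Bayes rule, at all priors satisfying a Kullback–Leibler condition. For squared error estimation of a bounded parameter we also obtain the minimax regret up to logarithmic terms. The hyperpriors are not explicit.

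**1. Introduction.** In the compound and empirical Bayes problems of Robbins (1951, 1956), a component decision problem is repeated with unknown states $\theta_1,\theta_2,\ldots$. The states are arbitrary in the first problem and are drawn from an unknown prior $\omega$ in the second. A rule is asymptotically optimal (a.o.) if it eventually does as well as the component Bayes rule versus the empirical distribution of the states, or versus $\omega$.

Robbins (1951) noted that his a.o. rule for two normal means is inadmissible, and suggested that a Bayes rule versus a diffuse symmetric prior might have both properties. The general form of this conjecture is that asymptotic optimality can be achieved by putting a hyperprior on $\omega$ and acting as a Bayesian.

It has been verified in a succession of models. Gilliland, Hannan and Huang (1976) treated two states, Gilliland, Boyer and Tsao (1982) finitely many, and Meeden (1972) geometric and Poisson components. Datta (1991b) proved $L_1$ consistency of the posterior mixture on compact state spaces under continuity and an integrability condition on log likelihood ratios. He deduced asymptotic optimality under identifiability and a continuity condition on the Bayes risk, and suggested that his assumptions might be relaxed. See also Datta (1991a) and Majumdar, Gilliland and Hannan (1999). Rates for normal and Poisson components were obtained recently by Ignatiadis and Kankanala (2026) and Cannella, Teh, Han and Polyanskiy (2026).

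We replace sufficient conditions of this kind by the one condition that is plainly necessary: that some a.o. rule exists. Our component problem is dominated, with compact action space and bounded equicontinuous loss. The state space carries no topology and the prior need not be identifiable. Theorem 4.1 proves the conjecture in the compound problem for every uniformly integrable family. Corollary 4.1 gives a necessary and sufficient criterion for compact continuous problems. Theorems 4.2 and 4.3 concern the empirical Bayes problem for arbitrary dominated families.

These are applications of results on posteriors that hold in every dominated model. The theorem of Doob (1949) leaves an exceptional null set. Those of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000) need tests and enough prior mass near the truth. We start from an estimator and construct the prior. Ekeland's variational principle yields a prior that is nearly least favorable for all sample sizes at once, and its first order condition bounds the risk at *every* parameter value.

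The use of least favorable priors goes back to Wald (1950). Ritov, Bickel, Gamst and Kleijn (2014) discuss their use for matching minimax rates, and first order conditions at an optimal mixture also appear in Grünwald, de Heide and Koolen (2024). Balder, Gilliland and van Houwelingen (1983) proved complete class theorems for Bayes empirical Bayes rules under compactness. The closest assumption-free result known to us is that of Ryabko (2019), who matches any predictor on a finite alphabet by a countable Bayes mixture under cumulative logarithmic loss.

Section 2 describes the models. Section 3 states the results on posteriors and Section 4 applies them. Examples are in Section 5 and the remaining proofs are in Section 6.

**2. The models.** Let $\mu$ be a probability on a space $\mathcal X$ with countably generated $\sigma$-field. Let $\Theta$ be any measurable space and $p_\theta(x)$ a jointly measurable family of $\mu$-densities. Let $\Omega$ be the set of all probabilities on $\Theta$. For a finite measure $\omega$, let $P_\omega$ have density $p_\omega=\int p_\theta\,d\omega$. We write $\|\cdot\|$ for the $L_1(\mu)$ norm, $|\cdot|$ for total mass and $\mathrm{KL}$ for Kullback–Leibler divergence. Under $\mathbf P_\omega$ and $E_\omega$, the observations $X_1,X_2,\ldots$ are i.i.d. $P_\omega$.

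Measures on $\Omega$ will always be carried by countable sets. A *hyperprior* is such a measure of mass one. Put
$$m_n(\lambda)=\sum_\omega\lambda(\omega)\prod_{\alpha\le n}p_\omega(X_\alpha).$$
The posterior of a hyperprior $\Lambda$ and its mean are
$$\hat\Lambda_n(\omega)=\frac{\Lambda(\omega)\prod_{\alpha\le n}p_\omega(X_\alpha)}{m_n(\Lambda)},\qquad \hat\omega_n=\sum_\omega\hat\Lambda_n(\omega)\,\omega .$$
Every hyperprior that we construct on a set $\Omega_0\subset\Omega$ charges each point of a countable set whose densities are dense in $\{p_\omega:\omega\in\Omega_0\}$. Hence $m_n(\Lambda)>0$ a.s. under every $\omega\in\Omega_0$.

The component problem has action space $A$ and loss $L(a,\theta)$, measurable in $\theta$. Consider the following assumptions.

**B1.** $A$ is a compact metric space, $0\le L\le1$, and the functions $L(\cdot,\theta)$, $\theta\in\Theta$, are equicontinuous.

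**B2.** $u(M)=\sup_\theta\int_{\{p_\theta>M\}}p_\theta\,d\mu\to0$ as $M\to\infty$.

B1 holds for every loss in $[0,1]$ with finitely many actions. B2 holds whenever $\{p_\theta\}$ is totally bounded in $L_1$. We assume B1 whenever a loss is mentioned. Put
$$v_\omega(x)=\int L(\cdot,\theta)\,p_\theta(x)\,d\omega(\theta)\in C(A).$$
Fix any Borel map assigning a minimizer to each element of $C(A)$, and let $\tau_\omega(x)$ be its value at $v_\omega(x)$. Then $\tau_\omega$ is a component Bayes rule, with risk $R(\omega)=\int\min v_\omega(x)\,d\mu$. Let $r(t,\omega)$ be the amount by which the Bayes risk of a component rule $t$ exceeds $R(\omega)$. Rules may be randomized.

An empirical Bayes rule chooses a component rule $t_n$ from $X_1,\ldots,X_n$. Its *regret* is $E_\omega r(t_n,\omega)$. It is a.o. if the regret tends to $0$ for every $\omega\in\Omega$. The Bayes empirical Bayes rule versus $\Lambda$ is $\tau_{\hat\omega_n}$.

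In the compound problem the $X_\alpha\sim P_{\theta_\alpha}$, $\alpha\le n$, are independent, and all are used for each decision. The risk $R_n(\underline\theta)$ is the expected average of the $n$ losses. With $G_n$ the empirical distribution of $\underline\theta=(\theta_1,\ldots,\theta_n)$, a compound rule is a.o. if
$$\limsup_n\ \sup_{\underline\theta\in\Theta^n}\{R_n(\underline\theta)-R(G_n)\}\le0 .$$
The Bayes compound rule versus $\Lambda$ is Bayes for the prior $\sum\Lambda(\omega)\omega^n$. Its $\alpha$th action is $\tau_{\hat\omega}(X_\alpha)$, where $\hat\omega$ is the posterior mean computed from the other $n-1$ observations [Datta (1991b), Proposition 1].

The pseudometric $\|p_\theta-p_{\theta'}\|+\sup_a|L(a,\theta)-L(a,\theta')|$ on $\Theta$ is separable. Fix a dense sequence $\vartheta_j$ and put $H=\sum_j2^{-j}\delta_{\vartheta_j}$. Every $P_\theta$ is absolutely continuous with respect to $P_H$. Let $\mathcal K$ be the countable set of finite nonnegative rational combinations of the $\delta_{\vartheta_j}$. Partitioning $\Theta$ into small cells shows that $\mathcal K$ is dense among finite measures for the pseudometric
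$$\|p_\omega-p_{\omega'}\|+\int\sup_a|v_\omega(x)-v_{\omega'}(x)|\,d\mu .\tag{2.1}$$
Likewise $\mathcal K\cap\Omega$ is dense in $\Omega$. Put $S_0=\{H\}\cup(\mathcal K\cap\Omega)$.

**PROPOSITION 2.1.** *If $\Lambda$ charges every point of $S_0$, its Bayes empirical Bayes and Bayes compound rules are admissible for every $n$.*

PROOF. A rule that is at least as good as a Bayes rule has the same risk at each atom of the prior. The atoms include $S_0$ in the first problem and all $n$-tuples of $\vartheta_j$'s in the second. These sets are dense, and all risk functions are Lipschitz for the above pseudometrics. So the two risk functions coincide. □

**3. Existence of consistent hyperpriors.** Throughout this section, $\Omega_0$ is any nonempty subset of $\Omega$ and $S$ is a prescribed countable subset of $\Omega_0$. Taking $\Omega_0$ to be the point masses gives an ordinary dominated i.i.d. model. No loss function is involved.

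The first theorem says that posterior means under one proper prior match any given family of estimators, at all parameter values together.

**THEOREM 3.1.** *For each $k$ in a countable set, let $n_k\ge1$ be an integer and $b_k>0$. Let $h_k$ and $g_{k,\omega}$, $\omega\in\Omega_0$, be measurable functions from $\mathcal X^{n_k}$ to $[0,1]$. Suppose that*
$$\rho(\omega)=\sum_kb_kE_\omega(h_k-g_{k,\omega})^2<\infty\quad\text{for every }\omega\in\Omega_0 .$$
*For every $\varepsilon>0$ there is a hyperprior $\Lambda$ on $\Omega_0$, charging every point of $S$, such that $\hat g_k=\sum_{\omega'}\hat\Lambda_{n_k}(\omega')g_{k,\omega'}$ satisfies*
$$\sum_kb_kE_\omega(\hat g_k-g_{k,\omega})^2\le(1+\varepsilon)\rho(\omega)+\varepsilon\quad\text{for every }\omega\in\Omega_0 .\tag{3.1}$$

We shall mostly take $h_k=0$ and let $g_{k,\omega}$ be the indicator that $\omega$ lies outside a confidence set $C_k$. Then $\hat g_k=\hat\Lambda_{n_k}(C_k^c)$, and (3.1) turns confidence sets into credible sets.

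Let $d$ be any pseudometric on $\Omega_0$. An *estimator* $\tilde\omega_m$ is a measurable function of $X_1,\ldots,X_m$ with values in a countable subset of $\Omega_0$.

**THEOREM 3.2.** *Suppose there are estimators with $\mathbf P_\omega\{d(\tilde\omega_m,\omega)>\varepsilon_m\}\le1/4$ for all $m$ and all $\omega\in\Omega_0$. Then there is a hyperprior $\Lambda$ on $\Omega_0$, charging every point of $S$, such that for all $1\le m\le n$,*
$$\sup_{\omega\in\Omega_0}E_\omega\hat\Lambda_n\{\omega':d(\omega',\omega)>2\varepsilon_m\}\le3n^2e^{-\lfloor n/m\rfloor/16}.\tag{3.2}$$

With $m=\lfloor n/(64\log n)\rfloor$, the bound is $O(n^{-2})$, and the posterior contracts almost surely at the rate $\varepsilon_m$. No entropy or prior mass condition is assumed. The next theorem needs no uniformity.

**THEOREM 3.3.** *Suppose there are estimators with $d(\tilde\omega_m,\omega)\to0$ in $\mathbf P_\omega$-probability for every $\omega\in\Omega_0$.*

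(a) *There is a hyperprior on $\Omega_0$, charging every point of $S$, with the following property. If $\omega\in\Omega_0$ and $\inf_{\omega'\in S}\mathrm{KL}(P_\omega,P_{\omega'})=0$, then $E_\omega\hat\Lambda_n\{d(\cdot,\omega)>\varepsilon\}\to0$ for every $\varepsilon>0$.*

(b) *For each $\varepsilon>0$ there is a hyperprior on $\Omega_0$, charging every point of $S$, such that $\hat\Lambda_n\{d(\cdot,\omega)>\varepsilon\}\to0$ a.s. $(\mathbf P_\omega)$ for every $\omega\in\Omega_0$.*

REMARK 3.1. Part (a) is not a case of Schwartz's theorem. Here $d$ need not be continuous in the sampling distribution, and uniformly consistent tests against the complements of $d$-balls need not exist. By part (b), a consistently estimable parameter with countably many values, such as a model index, has a posterior that is consistent everywhere.

**4. Applications.** Two propositions, proved in Section 6, connect these results with decision problems. The first shows that an a.o. rule, although it only announces actions, reveals everything about $\omega$ that a Bayes rule uses. It replaces identifiability and takes care of ties between actions.

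**PROPOSITION 4.1.** *Under B1 there is a pseudometric $d_L\le2$ on $\Omega$, convex in each argument under countable mixtures, with the following properties.*

(a) *If $\omega'\ge cH$ for some $c>0$, then $r(\tau_{\omega'},\omega)\le d_L(\omega',\omega)$ for all $\omega$.*

(b) *If an a.o. empirical Bayes rule exists, there are estimators with $d_L(\tilde\omega_m,\omega)\to0$ in $\mathbf P_\omega$-probability for every $\omega$.*

(c) *If that rule is a.o. uniformly in $\omega$ and B2 holds, the convergence in* (b) *can be made uniform in $\omega$.*

If $\Lambda(H)>0$, then $\hat\Lambda_n(H)>0$ a.s. So (a) and convexity give, for all $\omega$ and $\varepsilon>0$,
$$r(\tau_{\hat\omega_n},\omega)\le\varepsilon+2\hat\Lambda_n\{d_L(\cdot,\omega)>\varepsilon\}\quad\text{a.s. }(\mathbf P_\omega).\tag{4.1}$$

**PROPOSITION 4.2.** *Assume B1 and B2. Suppose that for each $\varepsilon>0$ there are $C,c>0$ with $\sup_\omega\mathbf P_\omega\{r(\tau_{\hat\omega_n},\omega)>\varepsilon\}\le Ce^{-cn}$ for all $n$. Then the Bayes compound rule versus $\Lambda$ is a.o.*

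*4.1. The compound problem.*

**THEOREM 4.1.** *Under B1 and B2, the following are equivalent.*

(i) *Some compound rule is a.o.*

(ii) *Some empirical Bayes rule is a.o. uniformly in $\omega\in\Omega$.*

(iii) *There is a hyperprior, not depending on $n$, whose Bayes compound rule is a.o. and whose Bayes empirical Bayes rule is uniformly a.o., both being admissible for every $n$.*

PROOF. Clearly (iii) implies (i). Given (i), insert the present observation at a uniformly random position among the $n$ past ones, and take the compound action for that position. The risk under $\omega$ is at most $ER(G_{n+1})+o(1)$, uniformly in $\omega$. Since $R$ is an infimum of affine functions, $ER(G_{n+1})\le R(\omega)$. This gives (ii).

Given (ii), Proposition 4.1(c) supplies the hypothesis of Theorem 3.2 with $d=d_L$ and some $\varepsilon_m\to0$. Take $S=S_0$. For each fixed $m$, the bound (3.2) is exponentially small in $n$. By (4.1) and Markov's inequality, the hypothesis of Proposition 4.2 holds. That hypothesis also makes $\tau_{\hat\omega_n}$ uniformly a.o. Proposition 2.1 gives admissibility. □

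**COROLLARY 4.1.** *Let $\Theta$ and $A$ be compact metric spaces, $L$ jointly continuous with values in $[0,1]$, and $\theta\mapsto p_\theta$ continuous in $L_1$. Then* (i)–(iii) *are also equivalent to each of the following.*

(iv) *Some empirical Bayes rule is a.o.*

(v) *For every $\omega_0$ and $\varepsilon>0$ there is a component rule $t$ with $r(t,\omega)\le\varepsilon$ whenever $P_\omega=P_{\omega_0}$.*

*In particular, all five hold if mixtures are identifiable.*

PROOF. B1 and B2 hold. Under weak convergence, $\Omega$ is compact, $\omega\mapsto p_\omega$ is $L_1$ continuous, and the functions $r(t,\cdot)$ are equicontinuous. Clearly (ii) implies (iv).

Given (iv), average $t_n$ over $\mathbf P_{\omega_0}$. The resulting randomized component rules have regret tending to $0$ at each point of the compact set $\{\omega:P_\omega=P_{\omega_0}\}$. By equicontinuity the convergence is uniform there, which gives (v).

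Given (v), compactness shows that the rule chosen for $\omega_0$ has regret at most $2\varepsilon$ whenever $\|p_\omega-p_{\omega_0}\|<3\eta$, for some $\eta=\eta(\omega_0)>0$. Cover the mixture densities by finitely many of the balls of radius $\eta$. Histograms estimate $p_\omega$ in $L_1$ uniformly over this compact set. Choose a center within twice its radius of the histogram, if there is one, and use its rule. The regret is at most $2\varepsilon+o(1)$ uniformly. Letting $\varepsilon$ decrease slowly with $n$ gives (ii). □

*4.2. The empirical Bayes problem.* We now drop B2.

**THEOREM 4.2.** *Assume B1, and suppose that some empirical Bayes rule is a.o.*

(a) *For any $\omega_*\in\Omega$ there is a hyperprior whose Bayes empirical Bayes rule is admissible for every $n$ and has regret tending to $0$ at every $\omega$ with $\mathrm{KL}(P_\omega,P_{\omega_*})<\infty$.*

(b) *For any $\varepsilon>0$ there is a hyperprior whose Bayes empirical Bayes rule is admissible for every $n$ and satisfies $\limsup_nE_\omega r(\tau_{\hat\omega_n},\omega)\le\varepsilon$ for every $\omega\in\Omega$.*

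PROOF. Apply Proposition 4.1(b), Theorem 3.3, (4.1) and Proposition 2.1. For (b), take $S=S_0$. For (a), add to $S_0$ the priors $(1-q)\kappa+q\omega_*$, with $\kappa\in S_0$ and rational $q\in(0,1)$.

It remains to check the divergence condition of Theorem 3.3(a). Suppose $\mathrm{KL}(P_\omega,P_{\omega_*})<\infty$, and choose $\kappa_i\in S_0$ with $p_{\kappa_i}\to p_\omega$ a.e. By the reverse Fatou lemma,
$$\limsup_i\mathrm{KL}\{P_\omega,(1-q)P_{\kappa_i}+qP_{\omega_*}\}\le-\log(1-q),$$
which is arbitrarily small. □

Under the hypotheses of Corollary 4.1 of Datta (1991b), all divergences between mixtures are finite. In that case part (a) applies to the whole of $\Omega$.

*4.3. Rates for squared error.* Let $\psi:\Theta\to[0,1]$ be measurable, $A=[0,1]$ and $L(a,\theta)=\{a-\psi(\theta)\}^2$. Then $r(t,\omega)=\int(t-\tau_\omega)^2dP_\omega$. For any nonempty $\Omega_0\subset\Omega$, let $r_m^*$ be the minimax regret over $\Omega_0$ with $m$ past observations.

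**THEOREM 4.3.** *For every dominated family, every $\psi$ and every $\Omega_0$, there is a hyperprior on $\Omega_0$ such that, for all $n\ge2$,*
$$\sup_{\omega\in\Omega_0}E_\omega r(\tau_{\hat\omega_n},\omega)\le32\,r^*_{\lfloor n/(100\log n)\rfloor}+C\,\frac{\log n}{n},$$
*where $C$ is an absolute constant.*

PROOF. Put $m=\lfloor n/(100\log n)\rfloor$. The case $m=0$ is trivial. Otherwise put $k=\lceil48\log n\rceil$, so that $km\le n/2$. Take a nonrandomized rule based on $m$ observations with regret at most $\bar r=r_m^*+1/m$ on $\Omega_0$. Apply it to the first $k$ blocks of $m$ observations to get $t^1,\ldots,t^k$.

Let $\|f\|_n^2$ be the average of $f(X_\alpha)^2$ over the last $\lceil n/2\rceil$ of the indices $1,\ldots,n+1$. Put $a_n=8\bar r+14n^{-1}\log n$, and let $C_n$ be the set of $\omega\in\Omega_0$ such that $\|\tau_\omega-t^j\|_n^2\le a_n$ for more than half of the $j$. Any two members of $C_n$ share such a $j$, so $\|\tau_\omega-\tau_{\omega'}\|_n^2\le4a_n$ on $C_n$.

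By the inequalities of Markov and Hoeffding, more than half of the $t^j$ have $r(t^j,\omega)\le4\bar r$, except with probability $e^{-k/8}\le n^{-6}$. The average of $N$ i.i.d. variables in $[0,1]$ with mean at most $a$ exceeds $2a+s$ with probability at most $e^{-Ns}$. Therefore $\mathbf P_\omega(\omega\notin C_n)\le n^{-6}+kn^{-7}=O(n^{-6})$.

Apply Theorem 3.1 to the indicators of $\{\omega\notin C_n\}$, with sample sizes $n+1$, weights $n^4$ and $\varepsilon=1$. It gives $E_\omega\hat\Lambda_{n+1}(C_n^c)=O(n^{-2})$, with an absolute constant.

Now $\tau_{\hat\omega_n}(X_{n+1})=\hat t(X_{n+1})$, where $\hat t=\sum\hat\Lambda_{n+1}(\omega')\tau_{\omega'}$ is symmetric in all $n+1$ observations. By exchangeability and convexity, the regret is
$$E_\omega\|\hat t-\tau_\omega\|_n^2\le4a_n+E_\omega\hat\Lambda_{n+1}(C_n^c)+\mathbf P_\omega(\omega\notin C_n).\qquad\square$$

REMARK 4.1. We do not know whether B2 can be dropped from Theorem 4.1, whether Theorem 4.2(b) holds with $\varepsilon=0$, or whether the logarithms in Theorem 4.3 are needed.

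**5. Examples.**

EXAMPLE 5.1 (Full support is not enough). Let $\Theta=[0,1]$, let $P_\theta$ be uniform on $(\theta,\theta+1)$, and estimate $\theta$ under squared error. The $P_\theta$ are not mutually absolutely continuous, so Datta's assumptions fail. Mixtures are identifiable, so Corollary 4.1 applies.

Unlike Datta's results, it cannot hold for every hyperprior of full support. Let $\omega_1,\omega_2,\ldots$ be a weakly dense sequence of finitely supported priors whose least support points $a_k$ are positive. Choose $n_k$ with $(1-a_k)^{n_k}\le2^{-k}$. Give $\omega_k$ mass $2^{-k-n_k-1}$, and give the remaining mass to $\omega'=(\delta_0+\delta_{1/2})/2$.

Under $\delta_0$, the likelihood ratio of $\omega_k$ to $\omega'$ is at most $2^n$, and it vanishes once an observation falls below $a_k$. The Borel–Cantelli lemma and dominated convergence give $\hat\Lambda_n(\omega')\to1$ a.s. The estimate on $(1/2,1)$ therefore tends to $1/4$ instead of $0$.

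EXAMPLE 5.2 (An ill-posed problem). Let $\Theta=\mathcal X=\{0,1,\ldots\}$, $P_0=\delta_0$ and $P_j=(1-2^{-j})\delta_0+2^{-j}\delta_j$ for $j\ge1$. Estimate the indicator of $\{\theta\ge1\}$ under squared error. Since $P_j\to P_0$, no rule is uniformly a.o., and $L_1$ convergence of mixtures does not imply convergence of Bayes rules.

However, $\omega\{\theta\ge1\}=\sum_{j\ge1}2^jP_\omega\{j\}$ is consistently estimated by using relative frequencies for $j\le\frac12\log_2n$. So an a.o. rule exists. With $\omega_*\{j\}=2^{-j-1}$, every $\mathrm{KL}(P_\omega,P_{\omega_*})$ is finite. Theorem 4.2(a) gives an admissible Bayes empirical Bayes rule that is a.o. on all of $\Omega$.

**6. Proofs.** We use Ekeland's (1974) principle in the following form. Let $F$ be continuous and bounded above on a complete metric space. Given $\eta>0$ and a starting point $x_0$, there is an $x$ with $F(x)\ge F(x_0)$ and
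$$F(y)\le F(x)+\eta\,\mathrm{dist}(x,y)\quad\text{for all }y .$$
We apply it in $\ell_1(\Omega_0)$, all of whose elements have countable support. The unit mass at $\omega$ is written $\delta_\omega$. We always enlarge $S$, if necessary, so that its densities are dense in $\{p_\omega:\omega\in\Omega_0\}$.

PROOF OF THEOREM 3.1. Choose $\eta>0$ with $\eta(1+\eta)\le\varepsilon$, and put $w(\omega)=1/\{\eta+\rho(\omega)\}$. For nonnegative $\lambda\in\ell_1(\Omega_0)$, let
$$J_k(\lambda)=\min_h\sum_\omega\lambda(\omega)w(\omega)E_\omega(h-g_{k,\omega})^2,\qquad J=\sum_kb_kJ_k .$$
The minimum is over measurable $h$ with values in $[0,1]$. It is attained by the posterior mean $h_{k,\lambda}$ for the prior proportional to $\lambda w$. Taking $h=h_k$ shows that $J(\lambda)\le|\lambda|$.

We check that $J$ is continuous. Each $J_k$ is Lipschitz. For a finite set $K$ of indices, let $\rho_K$ be the part of the series for $\rho$ with $k\notin K$. Since $w\rho_K\le1$,
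$$\sum_{k\notin K}b_kJ_k(\lambda')\le\sum_\omega\lambda(\omega)w(\omega)\rho_K(\omega)+\sum_\omega|\lambda'(\omega)-\lambda(\omega)| .$$
The first sum on the right tends to $0$ as $K$ increases, by dominated convergence. Continuity at $\lambda$ follows.

Fix $\lambda^0$ positive on $S$. Apply Ekeland's principle to $J(\lambda)-|\lambda|$ on $\{\lambda\ge\lambda^0\}$. We obtain a $\lambda$ such that
$$J(\lambda+t\delta_\omega)-J(\lambda)\le(1+\eta)t\quad\text{for all }\omega\in\Omega_0,\ t>0 .$$
On the other hand, $h_{k,\lambda+t\delta_\omega}$ is a competitor in the definition of $J_k(\lambda)$, so
$$J_k(\lambda+t\delta_\omega)\ge J_k(\lambda)+t\,w(\omega)E_\omega(h_{k,\lambda+t\delta_\omega}-g_{k,\omega})^2 .$$
Let $\Lambda\propto\lambda w$. Because $0<m_{n_k}(\Lambda)<\infty$ a.s. $(\mathbf P_\omega)$, we have $h_{k,\lambda+t\delta_\omega}\to\hat g_k$ a.s. as $t\downarrow0$. Fatou's lemma now gives
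$$\sum_kb_kE_\omega(\hat g_k-g_{k,\omega})^2\le(1+\eta)\{\eta+\rho(\omega)\}.\qquad\square$$

PROOF OF THEOREM 3.2. Put $k=\lfloor n/m\rfloor$ and compute $\tilde\omega_m$ on $k$ disjoint blocks. Let $C_{n,m}$ be the set of $\omega$ within $\varepsilon_m$ of more than half of these estimates. It has diameter at most $2\varepsilon_m$. By Hoeffding's inequality, $\mathbf P_\omega(\omega\notin C_{n,m})\le e^{-k/8}$.

Apply Theorem 3.1 with $\varepsilon=1$ to the indicators $g$ of $\{\omega\notin C_{n,m}\}$, with weights $n^{-4}e^{k/8}$. Then $\rho\le\sum n^{-3}<3/2$, so $E_\omega(\hat g-g)^2\le4n^4e^{-k/8}$. On $\{\omega\in C_{n,m}\}$, the posterior probability in (3.2) is at most $\hat g=|\hat g-g|$. Its expectation is thus at most $e^{-k/8}+2n^2e^{-k/16}$. □

PROOF OF THEOREM 3.3(b). Define $C_n$ in the same way, with $m=\lfloor\sqrt n\rfloor$ and radius $\varepsilon/2$. For each $\omega$, $\mathbf P_\omega(\omega\notin C_n)\le e^{-\lfloor\sqrt n\rfloor/8}$ for all large $n$. So Theorem 3.1 applies with unit weights. Almost surely, $\omega\in C_n$ for all large $n$ and $\sum_n(\hat g_n-g_{n,\omega})^2<\infty$. Hence $\hat\Lambda_n(C_n)\to1$. □

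This argument does not give all $\varepsilon$ at once, because $\rho$ could then be infinite. For part (a) we build the hyperprior in stages.

Say that $\omega$ is *separated* from $F\subset\Omega_0$ if some event $B$, depending on finitely many observations, has $\mathbf P_\omega(B)<\inf_{\omega'\in F}\mathbf P_{\omega'}(B)$. Repeating $B$ on independent blocks then gives tests of $\omega$ against $F$ with uniformly exponentially small errors. For $0<\beta<1$, say that a measure $\pi$ on $F$ *outweighs* $\nu$ at time $n$ if
$$\mathbf P_\omega\{m_n(\nu)>\beta\,m_n(\pi)\}\le\beta\quad\text{for all }\omega\in F .$$
This property is preserved when $\pi$ is increased.

**LEMMA 6.1.** *Let $F$ be nonempty, and let every atom of the finite measure $\nu$ be separated from $F$.*

(a) *For each $\eta>0$ there are an $N$ and a $\pi$ on $F$, with $|\pi|\le\eta$, that outweighs $\nu$ at all $n\ge N$.*

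(b) *There is a $\pi$ on $F$, with $|\pi|\le3|\nu|/\beta^2$, that outweighs $\nu$ at all $n\ge1$.*

PROOF. Let $I_n(\pi)=\int\min\{m_n(\nu)/\beta,\ m_n(\pi)\}\,d\mu^n$. Integrating out the last coordinate shows that $I_{n-1}\ge I_n$.

Fix $N\le N'$ and start with $\pi=0$. For $n=N',N'-1,\ldots,N$ in turn, apply Ekeland's principle to $I_n(\pi')-\beta|\pi'|/2$ over the measures $\pi'\ge\pi$ on $F$. Use slope $\beta/2$ and starting point $\pi$, and call the result $\pi$ again. After the step for $n$,
$$t^{-1}\{I_n(\pi+t\delta_\omega)-I_n(\pi)\}\le\beta\quad\text{for all }\omega\in F,\ t>0 .$$
As $t\downarrow0$, the left side tends to $\mathbf P_\omega\{m_n(\pi)<m_n(\nu)/\beta\}$. So the final $\pi$ outweighs $\nu$ at all $n\in[N,N']$. The objective starts at $0$, and it decreases neither in a step nor on passing from $n$ to $n-1$. Hence
$$\beta|\pi|/2\le I_N(\pi)\le|\nu|/\beta .\tag{6.1}$$

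Combine the tests for a slowly growing finite set of atoms of $\nu$. This gives tests $\phi_N$ and numbers $a_N\to0$ with $\sup_FE_\omega\phi_N\le a_N$ and $\int(1-\phi_N)m_N(\nu)\,d\mu^N\le a_N$. Thus $I_N(\pi)\le a_N|\pi|+a_N/\beta$. If $a_N\le\beta/4$, then (6.1) gives $|\pi|\le4a_N/\beta^2$, whatever $N'$ is.

Choose $N_1<N_2<\cdots$ with $\sum_ia_{N_i}$ small enough, and add up the measures for the intervals $[N_i,N_{i+1}]$. This proves (a). For (b), assume $\nu\ne0$, take $\eta=|\nu|/\beta^2$, and add the measure for $[1,N_1]$. By (6.1) its mass is at most $2|\nu|/\beta^2$. □

PROOF OF THEOREM 3.3(a). Let $Y$ be a countable set containing the ranges of the estimators. By consistency it is dense. For fixed $l$, enumerate as $F_{l,1},F_{l,2},\ldots$ the sets
$$\big\{\omega\in\Omega_0:\ \mathbf P_\omega\{d(\tilde\omega_{m'},y)\le2^{-l}\}\ge3/4\text{ for all }m'\ge m\big\},\qquad y\in Y,\ m\ge1 .$$
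They cover $\Omega_0$ and have diameter at most $2^{1-l}$. Each is separated from every point outside it. For a word $s=(i_1,\ldots,i_l)$, put $F_s=F_{1,i_1}\cap\cdots\cap F_{l,i_l}$. This set has the same separation property.

We use the Kleene–Brouwer order [Kechris (1995)]: $s'\prec s$ if $s'$ properly extends $s$, or has the smaller entry at the first disagreement. This is a linear order. List the words with $F_s\ne\emptyset$ as $s_1,s_2,\ldots$, each appearing infinitely often.

Start with a finite measure positive on $S$. At stage $g$, take $\beta=2^{-g}$ and add mass as follows.

1. By Lemma 6.1(a), add a measure on $F_{s_g}$ of mass at most $\eta_g$. Choose it to outweigh, at all $n\ge N_g$, the part of the existing measure outside $F_{s_g}$.
2. Go through the distinct words $s\prec s_g$ among $s_1,\ldots,s_g$ in decreasing order. For each, by Lemma 6.1(b), add a measure on $F_s$. Choose it to outweigh, at all $n$, the part outside $F_s$ of the mass added so far *in this stage*.

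The stage adds at most $\eta_g(1+3\cdot4^g)^g$, which is at most $2^{-g}$ for suitable $\eta_g$. Let $\Lambda$ be the normalized sum over all stages, including the initial measure.

Fix $l$ and an $\omega$ satisfying the divergence condition. Let $i_j$ be the least $i$ with $\omega\in F_{j,i}$, and put
$$s=(i_1,\ldots,i_l),\qquad U=\bigcup_{j\le l}\ \bigcup_{i<i_j}F_{j,i}.$$
The point $\omega$ is separated from each of the finitely many sets forming $U$. Also, $\Lambda$ charges every Kullback–Leibler neighborhood of $P_\omega$. The theorem of Schwartz (1965) says that these two facts imply $\hat\Lambda_n(U)\to0$ a.s.

Take any $g$ with $s_g=s$. If $s'=s$ or $s'\prec s$, then $F_{s'}\subset F_s\cup U$. So the mass outside $F_s\cup U$ is of only two kinds. The first was present before stage $g$, and is outweighed on $F_s$ for $n\ge N_g$ with $\beta=2^{-g}$. The second was added at a stage $g'>g$ for words above $s$. In such a stage $s$ has its turn afterwards, so this mass is outweighed on $F_s$ for all $n$ with $\beta=2^{-g'}$.

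Summing over $g'\ge g$ gives
$$\mathbf P_\omega\{\hat\Lambda_n(F_s\cup U)<1-2^{1-g}\}\le2^{1-g}\quad\text{for }n\ge N_g .$$
Since $g$ can be arbitrarily large, $\hat\Lambda_n(F_s)\to1$ in probability. The set $F_s$ contains $\omega$ and has diameter at most $2^{1-l}$. □

We turn to Proposition 4.1. Let $\Gamma(x)$ be the closure in $C(A)$ of $\{v_\kappa(x):\kappa\in\mathcal K\}$. It is the closed convex cone generated by the $L(\cdot,\vartheta_j)$ with $p_{\vartheta_j}(x)>0$. By density of $\mathcal K$ for (2.1), every finite measure $\omega$ has $v_\omega(x)\in\Gamma(x)$ a.e.

Let $A(x)$ be the set of actions that minimize $v_H(x)+\gamma$ for some $\gamma\in\Gamma(x)$. For $f\in C(A)$, put $|f|_x=\sup_{A(x)}f-\inf_{A(x)}f$. Define
$$d_L(\omega,\omega')=\int|v_\omega(x)-v_{\omega'}(x)|_x\,d\mu .$$
The integrand is measurable for the completion of $\mu$ by the measurable projection theorem, and it is at most $p_\omega+p_{\omega'}$. Each $|\cdot|_x$ is a continuous seminorm, so $d_L$ is a convex pseudometric bounded by $2$.

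**LEMMA 6.2.** *Let $p_H(x)<\infty$ and $f,f'\in\Gamma(x)$. If $\min(f+\gamma)-\min(f'+\gamma)=c$ for all $\gamma\in\Gamma(x)$, then $f-f'=c$ on $A(x)$.*

PROOF. Let $B$ be the set of minimizers of $w=v_H(x)+\gamma_0$, where $\gamma_0\in\Gamma(x)$. Replace $\gamma$ by $\gamma+kw$ and let $k\to\infty$. Since $A$ is compact, we get
$$\min_B(f+\gamma)-\min_B(f'+\gamma)=c .\tag{6.2}$$
This identity extends to all $\gamma$ in the closed convex cone $K\subset C(B)$ generated by the constants and the restrictions of $\Gamma(x)$.

Let $p_{\vartheta_j}(x)>0$. Then $w-2^{-j}p_{\vartheta_j}(x)L(\cdot,\vartheta_j)\in\Gamma(x)$, and $w$ is constant on $B$. So $-L(\cdot,\vartheta_j)\in K$. It follows that $K$ is a linear space. Taking $\gamma=-f'$ and then $\gamma=-f$ in (6.2) gives $\min_B(f-f')=c=\max_B(f-f')$. □

For $\kappa\in\mathcal K$, define $\Phi_\kappa(\omega)\in L_1(\mu)$ by
$$\Phi_\kappa(\omega)(x)=\min\{v_\omega(x)+v_\kappa(x)\}-\min v_\omega(x).$$

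**LEMMA 6.3.** *Suppose the densities of $\omega_i,\omega_i'\in\Omega$ are uniformly integrable and $\|\Phi_\kappa(\omega_i)-\Phi_\kappa(\omega_i')\|\to0$ for each $\kappa\in\mathcal K$. Then $d_L(\omega_i,\omega_i')\to0$.*

PROOF. Passing to subsequences, we may assume that the differences tend to $0$ a.e. for every $\kappa$. Fix a nonexceptional $x$. Along indices with $p_{\omega_i}(x)+p_{\omega_i'}(x)\le M$, the pairs $(v_{\omega_i}(x),v_{\omega_i'}(x))$ are relatively compact by B1. Every limit $(f,f')$ satisfies the hypothesis of Lemma 6.2, with $c=\min f-\min f'$. So $|f-f'|_x=0$.

By bounded convergence, the part of $d_L(\omega_i,\omega_i')$ coming from $\{p_{\omega_i}+p_{\omega_i'}\le M\}$ tends to $0$. The remaining part is uniformly small for large $M$. □

**LEMMA 6.4.** *If an a.o. empirical Bayes rule exists, each $\Phi_\kappa(\omega)$ has an estimator that is $L_1$ consistent in $\mathbf P_\omega$-probability for every $\omega$. The convergence is uniform in $\omega$ if the rule is uniformly a.o.*

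PROOF. Fix $\kappa\ne0$ and an integer $k$. By randomly replacing observations with simulated ones, a sample from $P_\omega$ can be turned into a sample from the normalization of $P_\omega+(i/k)P_\kappa$. For $i=1,\ldots,k$, apply the given rule to such a sample to get a component rule $t_i$.

Put $f(s)=\min(v_\omega+sv_\kappa)$, suppressing $x$. Let $e_i\ge0$ be the excess of $v_\omega+(i/k)v_\kappa$ at $t_i$ over $f(i/k)$. Asymptotic optimality gives $E\int e_i\,d\mu\to0$. For all $s\ge0$,
$$f(s)\le f(i/k)+e_i+(s-i/k)\,v_\kappa(t_i).$$
Use this with $s=(i\pm1)/k$ and sum over $i$. Since $f$ is nondecreasing with slope at most $p_\kappa$,
$$\Big|\,k^{-1}\sum_iv_\kappa(t_i)-\Phi_\kappa(\omega)\Big|\le\sum_ie_i+p_\kappa/k .$$
Average over all auxiliary randomization, and choose $k$ with $|\kappa|/k\le2^{-j-1}$. We get estimators $T_{j,m}$ whose $L_1$ error exceeds $2^{-j}$ with probability tending to $0$ as the sample size $m$ grows.

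We combine them by a selection rule of Lepski's type. Let $J$ be the largest $j\le m$ such that $\|T_{i,m}-T_{i+1,m}\|\le2^{1-i}$ for all $i<j$. Suppose $m\ge j$ and the errors of $T_{1,m},\ldots,T_{j,m}$ are within their bounds. Then $J\ge j$, and $T_{J,m}$ has error at most $5\cdot2^{-j}$. Every step is uniform in $\omega$ if the rule is. □

PROOF OF PROPOSITION 4.1. (a) For a.e. $x$ we have $v_{\omega'}(x)/c-v_H(x)\in\Gamma(x)$, so $\tau_{\omega'}(x)\in A(x)$. Let $a_k$ minimize $v_H(x)+kv_\omega(x)$. Then $a_k\in A(x)$ and $v_\omega(x)(a_k)\to\min v_\omega(x)$. Because $\tau_{\omega'}(x)$ minimizes $v_{\omega'}(x)$,
$$v_\omega(x)(\tau_{\omega'}(x))-v_\omega(x)(a_k)\le|v_\omega(x)-v_{\omega'}(x)|_x .$$
Let $k\to\infty$ and integrate.

(b) Map $\omega$ to $(p_\omega,(\Phi_\kappa(\omega))_{\kappa\in\mathcal K})$ in a countable product of copies of $L_1(\mu)$, with a product metric. Histograms on slowly refining partitions that generate the $\sigma$-field are $L_1$ consistent for $p_\omega$. With Lemma 6.4, the whole vector is consistently estimable. The image of $S_0$ is dense in the image of $\Omega$. Let $\tilde\omega_m$ be the first point of $S_0$ whose image is within $1/m$ of the least distance to the estimate. Its image converges in probability to that of $\omega$. Lemma 6.3, applied along almost surely convergent subsequences, gives (b).

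(c) Omit the coordinate $p_\omega$. The image of $\tilde\omega_m$ then converges uniformly in $\omega$. Under B2 all mixture densities are uniformly integrable. So Lemma 6.3 says that $d_L$ is uniformly small when the images are close. □

It remains to pass from i.i.d. states to arbitrary ones. Let $z$ be a measurable map from $\Theta$ to $\{1,\ldots,k\}$. Given $\underline\theta$, let $\sigma$ be an independent uniform permutation, and put
$$Z_\alpha=z(\theta_{\sigma(\alpha)}),\qquad W_\alpha=X_{\sigma(\alpha)} .$$
Let $Q$ be the joint law of the $n$ pairs $(Z_\alpha,W_\alpha)$. Let $Q_G$ be the law of $(z(\theta),X)$ when $\theta\sim G$, with density $f_G$. Han and Niles-Weed (2024) give much sharper bounds of the following kind under $\chi^2$ conditions.

**LEMMA 6.5.** *Under B2, $K_n=\sup_{\underline\theta}\mathrm{KL}(Q,Q_{G_n}^n)=o(n)$.*

PROOF. Let $G^j$ be the empirical distribution of $j$ of the states, sampled without replacement. By the chain rule and convexity,
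$$\mathrm{KL}(Q,Q_{G_n}^n)\le\sum_{j=1}^nE\,\mathrm{KL}(Q_{G^j},Q_{G_n}).$$
Since $f_{G^j}\le(n/j)f_{G_n}$, the $j$th term is at most $\log(n/j)$. Through the $\chi^2$ divergence, it is also at most $(n/j)E\|f_{G^j}-f_{G_n}\|$.

Split each $p_\theta$ into its parts on $\{p_\theta\le M\}$ and $\{p_\theta>M\}$. The average of the bounded parts has variance at most $M^2/j$ at each point. So the last expectation is at most $2u(M)+kM/\sqrt j$. For $0<\gamma<1$, use the first bound for $j\le\gamma n$ and the second for the other $j$:
$$\frac{K_n}n\le\int_0^\gamma\log\frac1t\,dt+\frac1\gamma\Big\{2u(M)+\frac{kM}{\sqrt{\gamma n}}\Big\}.$$
Let $n\to\infty$, then $M\to\infty$, then $\gamma\to0$. □

PROOF OF PROPOSITION 4.2. Fix $\varepsilon>0$. By B1 we can choose $z$ and functions $L_1,\ldots,L_k:A\to[0,1]$ such that $|L(a,\theta)-L_{z(\theta)}(a)|\le\varepsilon$ for all $a$ and $\theta$. Write $G=G_n$, and let $t$ be the Bayes empirical Bayes rule computed from $W_2,\ldots,W_n$. By symmetry,
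$$R_n(\underline\theta)=EL(t(W_1),\theta_{\sigma(1)})\le EL_{Z_1}(t(W_1))+\varepsilon .$$

Let $\pi(\cdot\mid x)$ be the conditional law of $z(\theta)$ given $X=x$ under $Q_G$. Divergence from a product measure is at least the sum of the marginal divergences. With the chain rule and exchangeability, this gives
$$n\,E\,\mathrm{KL}\{\mathrm{law}(Z_1\mid W_1,\ldots,W_n),\ \pi(\cdot\mid W_1)\}\le K_n .$$
By Pinsker's inequality, replacing the first conditional law by the second changes the expected loss by at most $(K_n/2n)^{1/2}$.

Put $e(x)=v_G(x)(t(x))-\min v_G(x)$. Then $0\le e\le p_G$ and $\int e\,d\mu=r(t,G)$. Since $W_1\sim P_G$,
$$R_n(\underline\theta)\le R(G)+E\frac{e(W_1)}{p_G(W_1)}+2\varepsilon+\Big(\frac{K_n}{2n}\Big)^{1/2}.\tag{6.3}$$
Given $\sigma$ and $W_2,\ldots,W_n$, the density of $W_1$ is $p_{\theta_{\sigma(1)}}$. Discard the events on which this density exceeds $M$ at $W_1$, or $p_G(W_1)<1/M$. This gives
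$$E\frac{e(W_1)}{p_G(W_1)}\le u(M)+\frac1M+M^2E\,r(t,G).\tag{6.4}$$

Finally, every event $B$ satisfies $Q(B)\log\{1/Q_G^n(B)\}\le K_n+\log2$. For $B=\{r(t,G)>\varepsilon'\}$, the hypothesis makes $Q_G^n(B)$ exponentially small, uniformly in $G$. By Lemma 6.5, $Q(B)\to0$ uniformly in $\underline\theta$ for every $\varepsilon'>0$. Hence $E\,r(t,G)\to0$ uniformly. In (6.3) and (6.4), let $n\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. □
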